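# The Worst-Case Cost of Exact Personalized Sampling of Determinantal Point Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

A recommender system built on determinantal point processes (DPPs) may need to sample from a different distribution for every user. The tree-based method of Gillenwater et al. (2019) does this exactly and within a fixed time bound, for arbitrary user weights on $D$ features. However, personalization raises its dependence on $D$ from linear to cubic. We show that a quadratic dependence is unavoidable under the same guarantees. Our setting is an algebraic real-number model with unlimited preprocessing and memory. For almost every feature matrix with $N\ge D$ items and every sample size $2\le k\le D-2$, an exact bounded-time sampler must read at least $\binom D2-1$ stored numbers in the worst case. We give a sampler that reads only $\binom{D+1}2+\mathcal O(k^3\log D)$ numbers and whose runtime is independent of $N$. We also exhibit item qualities, controlled by just two user parameters, that force $N-k$ reads in the same model. No complexity assumption is needed, but the lower bounds do not apply to expected-time or approximate sampling.

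## 1. Introduction

Determinantal point processes let a recommender system draw sets of results that are both good and varied (Kulesza & Taskar, 2012). Since one catalog serves many requests, it pays to preprocess it. Gillenwater et al. (2019) arrange $N$ items with $D$ features in a binary tree, from which a sample of size $k$ can be drawn in time $\mathcal O(k^4\log N+D)$. If the user supplies feature weights at query time, their cost becomes $\mathcal O(k^2D^2\log N+D^3)$.

Their sampler has two strong guarantees. It is *exact*, and it runs in *bounded time*, since it never rejects a proposal and starts over. We ask how far its cost can be reduced while both guarantees are kept.

**Lower bound.** The $D^3$ term comes from an eigendecomposition performed for each user. A user consists of only $D$ numbers, so one might hope that enough preprocessing would bring the cost close to $D$. Our first contribution rules this out. For almost every catalog and $2\le k\le D-2$, an exact bounded-time sampler must read $\binom D2-1$ stored numbers. This holds even if it may store arbitrary functions of the catalog and perform algebraic computations for free, including computations on uniform, exponential and Gaussian random variables.

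**A matching sampler.** Our second contribution is a sampler that meets this bound, including its leading constant, whenever $k^3\log D=o(D^2)$. It also removes the factor $\log N$, at the price of slower preprocessing. For $k=2$ it settles the optimal worst-case time at $\Theta(D^2)$.

**Item qualities.** Gillenwater et al. chose feature weights because a user-specific quality for every item would take time $N$ just to specify. This leaves open the case of qualities with a short description. Our third contribution concerns squared qualities that are rational functions of the user and vary with at least two parameters. For fixed $D$ and $k$, the number of reads is determined, up to a logarithmic factor, by the dimension of their linear span. Two parameters can already force nearly $N$ reads.

**Related work.** The best bounded-time exact personalized sampler we know is that of Han et al. (2022), which takes time $\mathcal O(kD^2\log N+k^2D^2+D^3)$. Other fast DPP samplers use rejection (Dereziński et al., 2019; Calandriello et al., 2020) or are approximate (Anari et al., 2022). We know of no earlier unconditional lower bound for personalized sampling that is superlinear in $D$.

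The closest lower bound is due to Afshani & Phillips (2019), and the idea of tying exact worst-case sampling to the normalizer is theirs. They show that weighted range sampling is as hard as range summation, in a model that compares random values with algebraic functions of the weights. Their resulting bound is conditional on the hardness of range summation. Ours is unconditional, has no space restriction, and lets random values enter the arithmetic.

Counting parameters by transcendence degree goes back to the work of Motzkin and Belaga on polynomial evaluation (see Bürgisser et al., 1997, Chapter 5). It is also known that volumes of semialgebraic sets satisfy differential equations (Oaku, 2013; Lairez et al., 2019). Our proof combines these two tools.

## 2. Background and Notation

The catalog is a matrix $B\in\mathbb R^{D\times N}$ with columns $\boldsymbol b_j$ and dual kernel $C=BB^\top$. The DPP with kernel $L$ gives each $Y\subseteq[N]$ probability proportional to $\det L_Y$. The $k$-DPP conditions on $|Y|=k$.

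A user with weights $w\in(0,\infty)^D$ has kernel $\hat L=B^\top W^2B$ and dual kernel $\hat C=WCW$, where $W=\mathrm{diag}(w)$. Write $x_i=w_i^2$ and $x^F=\prod_{i\in F}x_i$. By the Cauchy–Binet formula, the personalized $k$-DPP has probabilities $P_Y/Z$, where

$$P_Y(x)=\sum_{|F|=k}x^F\det(B_{FY})^2,\qquad Z(x)=\sum_{|F|=k}x^F\det C_F. \tag{1}$$

We call $B$ *generic* if its entries are algebraically independent over $\mathbb Q$. Almost every $B$ is generic.

A set is *definable* if it is described by polynomial inequalities with rational coefficients, Boolean operations and quantifiers over $\mathbb R$. By the Tarski–Seidenberg theorem the quantifiers can be eliminated. We identify $\mathbb C$ with $\mathbb R^2$.

**Samplers.** A sampler receives a user vector $u$ and follows a path in a rooted, possibly infinite tree with four kinds of nodes:

- A *draw* generates an independent uniform$(0,1)$, standard exponential or standard Gaussian variable.
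- A *read* returns a real number attached to the node.
- A *test* chooses between two children. It uses a definable condition on $u$ and the numbers drawn or read so far.
- A *leaf* outputs a set $Y$.

The whole tree, including the attached numbers, may depend on $B$ in any way. Preprocessing is therefore unrestricted.

A real RAM with finite memory unrolls into such a tree. Arithmetic, roots and eigendecompositions are absorbed into the tests, and real program constants count as reads. The model includes the algorithms of Gillenwater et al. and Han et al., as well as alias tables. It excludes unbounded integer parts and transcendental functions of the data.

A sampler *serves $u$ with $n$ reads* if two conditions hold. First, its output on $u$ has exactly the target distribution. Second, for some finite $T$, its path almost surely has length at most $T$ and contains at most $n$ reads. In particular, if an exact sampler does not serve $u$ with $n$ reads, then it takes more than $n$ steps on $u$ with positive probability.

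## 3. Bounded-Time Sampling

It is tempting to argue that an exact sampler must compute the normalizer $Z$. This is false. For independent exponentials $\xi_i$, the index minimizing $\xi_i/x_i$ equals $i$ with probability $x_i/\sum_l x_l$, although the sum is never formed. Moreover, different runs may read different parts of memory, and only their average has to be correct.

We look instead at *complex* user vectors, where the target probabilities have poles. A bounded-time sampler expresses each target probability as a finite sum of path probabilities. Every pole must therefore be a singularity of an individual path. Proposition 1 shows that the possible singularities of a path depend algebraically on the numbers that it reads.

**Proposition 1.** *Let $\xi\in\mathbb R^m$ be a vector of independent draws, let $S\subseteq\mathbb R\times\mathbb R^\ell\times\mathbb R^m$ be definable, and put $V_z(t)=\Pr[(t,z,\xi)\in S]$. There is a definable set $\mathcal E\subseteq\mathbb R^\ell\times\mathbb C$ with finite fibers $\mathcal E(z)$ such that the following holds for every $z$. On each interval of $\mathbb R\setminus\mathcal E(z)$, the function $V_z$ agrees almost everywhere with an analytic function that continues analytically along every path in $\mathbb C\setminus\mathcal E(z)$.*

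All propositions and theorems are proved in the appendix.

For a nonzero complex polynomial $G$, let $\delta(G)$ be the transcendence degree over $\mathbb Q$ of the field generated by the ratios of its nonzero coefficients. It counts the independent parameters of $G$ up to scale.

**Theorem 1** (Reading the normalizer)**.** *Let users range over an open subset of $\mathbb R^d$, $d\ge2$, and let the target probabilities be $P_Y(u)/Z(u)$ for real polynomials $P_Y$ and $Z$. Let $Z_0$ be an irreducible factor of $Z$ over $\mathbb C$ that fails to divide some $P_Y$. If $n<\delta(Z_0)$, then for every sampler, the users served with $n$ reads form a set of measure zero.*

## 4. Personalized Sampling

To apply Theorem 1 to feature weights, we need the normalizer to be irreducible and to have many parameters.

**Proposition 2.** *Let $B$ be generic, with $N\ge D$ and $2\le k\le D-2$. Then the polynomial $Z$ in Equation 1 is irreducible over $\mathbb C$, does not divide $P_{[k]}$, and has $\delta(Z)\ge\binom D2-1$.*

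**Theorem 2** (Quadratic cost of personalization)**.** *Let $B$ be generic, with $N\ge D\ge2$. For every sampler and almost every $w$:*

- *If the target is the personalized $k$-DPP with $2\le k\le D-2$, then $w$ is not served with fewer than $\binom D2-1$ reads.*
- *If the target is the personalized DPP of unconstrained size, then $w$ is not served with fewer than $\binom{D+1}2$ reads.*

By contrast, the unpersonalized tree sampler is linear in $D$ for fixed $k$. So is personalized sampling with $k=1$ (Theorem 3). The quadratic cost appears when diversity and personalization are required together.

The hardness does not rely on irrational inputs. A real RAM with a fixed finite instruction set, and fixed bounds on program length, memory and time, can perform only finitely many different tests. In that case integer catalogs are hard too.

**Proposition 3.** *Fix $N\ge D$, $2\le k\le D-2$, a depth $T$ and a finite list of tests. There is a nonzero integer polynomial $\Delta$ with the following property. Suppose that $\Delta(B)\ne0$, and that a sampler of depth at most $T$ using these tests is exact for the personalized $k$-DPP at all rational $w$ in a nonempty open set. Then some path of the sampler has at least $\binom D2-1$ reads.*

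The fraction of integer matrices with entries in $[-H,H]$ that satisfy $\Delta(B)\ne0$ tends to one as $H$ grows. We do not bound how large $H$ must be.

## 5. Feature-First Sampling

We now show that the lower bound can be met. Equation 1 splits sampling into two phases. The first draws a set $F$ of $k$ *features* with probability proportional to $x^F\det C_F=\det\hat C_F$. The second draws $Y$ with probability $\det(B_{FY})^2/\det C_F$.

The first phase needs only $C$. The second can use the tree of Gillenwater et al., whose nodes store sums of the matrices $\boldsymbol b_j\boldsymbol b_j^\top$, and it needs only a $k\times k$ block of each sum.

To remove the dependence on $N$, we replace this tree by a random choice among shallow trees that all have the same sum at the root. The choice can then be made without looking at the query. The same convexity argument is used to decompose quantum measurements into extremal ones (Sentís et al., 2013).

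**Proposition 4.** *Vectors $m_1,\dots,m_N\in\mathbb R^s$, $s\ge2$, can be preprocessed in $\mathrm{poly}(N,s)$ operations into $\mathcal O(Ns)$ numbers that support the following query. Given a linear functional $\lambda$ whose values $\lambda(m_j)$ are nonnegative and not all zero, draw $j$ with probability proportional to $\lambda(m_j)$. In the worst case, a query uses $\mathcal O(\log s)$ evaluations of $\lambda$ on stored vectors and $\mathcal O(\log s)$ other steps.*

Algorithm 1 uses this structure with $m_j=\boldsymbol b_j\boldsymbol b_j^\top$.

**Algorithm 1** Feature-First Sampling

1. Read $C$, and draw $F$ from the $k$-DPP with kernel $WCW$.
2. Set $R\leftarrow C_F^{-1}$ and $Y\leftarrow\emptyset$.
3. Repeat $k$ times:
   - Draw $j$ by Proposition 4, with $\lambda(m)=\mathrm{tr}(R\,m_F)$.
   - Set $Y\leftarrow Y\cup\{j\}$ and $v\leftarrow B_{Fj}$.
   - Set $R\leftarrow R-Rvv^\top R/(v^\top Rv)$.
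4. Return $Y$.

**Theorem 3** (Sampling independent of $N$)**.** *Let $D\ge2$ and let $B$ have rank at least $k$. Then:*

- *Preprocessing takes $\mathrm{poly}(N,D)$ operations and stores $\mathcal O(ND^2)$ numbers.*
- *Algorithm 1 serves every $w\in(0,\infty)^D$ with $\binom{D+1}2+\mathcal O(k^3\log D)$ reads, in time $\mathcal O(D^3+k^3\log D)$.*
- *The $D^3$ term can be replaced by $D$ for $k=1$, by $D^2$ for $k=2$, and in general by the cost of $\mathcal O(k^2)$ products of $D\times D$ matrices.*

Compared with Han et al. (2022), the terms $kD^2\log N+k^2D^2$ become $k^3\log D$. If $\mathcal O(ND^2)$ preprocessing is preferred, the original tree can be used in Step 3, with $\log N$ in place of $\log D$.

With unlimited memory, one can instead store an alias table (Walker, 1977) for each $F$. Hence, for generic $B$, the optimal number of reads is $(\frac12+o(1))D^2$ throughout the range $2\le k\le D-2$.

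**Both guarantees matter.** Step 1 can also be done by rejection. Draw $k$ features independently with probabilities proportional to $x_iC_{ii}$. Reject if there is a repeat, and otherwise accept with probability $\det C_F/\prod_{i\in F}C_{ii}$, which is at most one by Hadamard's inequality.

For $k\le\sqrt D$, the acceptance rate exceeds $1/2$ at $C=I$, $w=\mathbf 1$, and therefore on an open set of inputs. On that set, exact sampling takes *expected* time $\mathcal O(D+k^3\log D)$. Stopping early gives total variation error $\epsilon$ in bounded time $\mathcal O(D+k^3\log(D/\epsilon))$. For fixed $k\ge2$, Theorem 2 thus separates exact bounded-time sampling quadratically from both relaxations.

## 6. Quality-Based Sampling

Suppose now that a user $u\in\mathbb R^d$ rescales each $\boldsymbol b_j$ by a quality $\sqrt{\varphi_j(u)}$. We take the $\varphi_j$ to be rational functions with rational coefficients, defined and positive on an open set of users. Let $r$ be the dimension of their linear span. We call the scheme *multiparameter* if two of the ratios $\varphi_j/\varphi_1$ are algebraically independent.

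**Theorem 4** (Cost of item qualities)**.** *Let $1\le k\le D$ and $N\ge k+2$, and let the target be the rescaled $k$-DPP. Then:*

- *If the scheme is multiparameter and $B$ is generic, then for every sampler, almost every user is not served with fewer than $r-k$ reads.*
- *For every scheme and every $B$ of rank at least $k$, exact sampling after preprocessing takes worst-case time $\mathcal O(rD^2+D^3+rk^3\log(2rD))$, plus the time to evaluate a basis of the span at $u$.*

For inner-product qualities, $\varphi_j(u)=(u^\top z_j)^2$, we have $r\le\binom{d+1}2$. The cost is then independent of $N$.

Now take distinct points $z_1,\dots,z_N\in\mathbb Q^2$, with $z_1,z_2,z_3$ not collinear, and let

$$\varphi_j(u)=\frac1{1+\|u-z_j\|^2}.$$

The denominators are distinct irreducible polynomials, so $r=N$. At $u=z_1$, the gradients of $\varphi_1/\varphi_2$ and $\varphi_1/\varphi_3$ are $2(z_1-z_2)$ and $2(z_1-z_3)$. These are linearly independent, so the scheme is multiparameter. Favoring items near the user in the plane therefore costs at least $N-k$ reads.

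## 7. Conclusion

Under the guarantees of the tree-based method, the factor $\log N$ can be removed, but in the algebraic model a quadratic dependence on $D$ cannot. For multiparameter rational qualities and fixed $D$ and $k$, few reads suffice precisely when the squared qualities span a space of small dimension.

Our bounds for feature weights are tight in reads, and also in time when $k=2$. For fixed $k\ge3$, a gap remains between time $D^2$ and the cost of matrix multiplication. By Theorem 3, a time lower bound of $D^{2+\epsilon}$ would prove that the matrix multiplication exponent exceeds two.

## Appendix: Proofs

### A.1. Proof of Proposition 1

We use the dimension count of Bernstein (1972) and Lipshitz (1988), keeping track of the dependence on $z$.

The density of $\xi$ is a constant times $e^{h(\xi)}$ on a product $\Omega$ of copies of $(0,1)$, $(0,\infty)$ and $\mathbb R$. Here $h$ is a polynomial of degree at most two with rational coefficients. The part of $S$ with $\xi\in\Omega$ is a finite disjoint union of sets

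$$\{g_1=\dots=g_p=0,\ f_1>0,\dots,f_q>0\}$$

given by integer polynomials. It suffices to treat one such piece, since we can take the union of the resulting sets $\mathcal E$.

Fix $z$. If some $g_i$ is a nonzero polynomial in $(t,\xi)$, or some $f_i$ is the zero polynomial, then the piece contributes zero for almost every $t$. In that case set $\mathcal E(z)=\emptyset$.

Otherwise the piece is an open set $O\subseteq\mathbb R\times\Omega$. The product $f=\prod_i f_i$ is positive on $O$ and vanishes on its boundary. Define

$$\Phi_s=\mathbf 1_O\,f^se^h,\qquad U_s(t)=\int\Phi_s(t,\xi)\,d\xi .$$

The contribution of the piece to $V_z$ is a constant times $U_0$.

*An annihilating operator.* Let $b$ bound the degree of $f$ for all $z$. Consider the $(\kappa+1)^{m+3}$ operators $s^it^j\partial_t^a\partial_\xi^\beta$ with all exponents at most $\kappa$. Each has order at most $\nu=(m+1)\kappa$. By the product rule, each maps $f^se^h$ to $f^{s-\nu}e^hG(s,t,\xi)$, where $G$ is a polynomial of degree at most $2\kappa+\nu(b+1)$.

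These polynomials lie in a space of dimension $\mathcal O(\kappa^{m+2})$. So, for a $\kappa$ depending only on $m$ and $b$, some nonzero real combination

$$A=\sum_\beta A_\beta(s,t,\partial_t)\,\partial_\xi^\beta$$

annihilates $f^se^h$.

For real $s>\nu$, the function $\Phi_s$ is $C^\nu$ on all of $\mathbb R^{1+m}$. Indeed, each derivative of order $j\le\nu$ on $O$ is $f^{s-j}$ times a smooth function, and $f$ is locally Lipschitz and zero on the boundary. Hence $A\Phi_s=0$ everywhere. These derivatives also decay exponentially in $\xi$, locally uniformly in $t$.

*Integrating out the randomness.* Choose $\beta$ of least total degree with $A_\beta\ne0$. Multiply $A\Phi_s=0$ by $\xi^\beta$ and integrate by parts in $\xi$. The term with index $\gamma$ vanishes unless $\gamma\le\beta$ coordinatewise, so only $\gamma=\beta$ remains. Thus $A_\beta U_s=0$.

Divide $A_\beta$ by the largest possible power of $s$. This gives an operator $Q_s(t,\partial_t)$, polynomial in $s$, with $Q_0\neq0$ and $Q_sU_s=0$ for $s>\nu$.

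*Passing to $s=0$.* For a smooth compactly supported $\chi$, let $J(s)=\int U_s\,Q_s^*\chi\,dt$, where $Q_s^*$ is the formal transpose. By dominated convergence, $J$ is holomorphic for $\mathrm{Re}\,s>0$ and continuous as $s\downarrow0$. It vanishes for real $s>\nu$, so $J(0)=0$. Therefore $Q_0U_0=0$ in the sense of distributions.

Let $\mathcal E(z)$ be the set of complex roots of the leading coefficient of $Q_0$. On an interval avoiding these roots, every distributional solution of this linear differential equation is a classical analytic solution. Such solutions continue along every path avoiding $\mathcal E(z)$.

*Definability.* The coefficients of $A$ solve a homogeneous linear system of fixed size, whose entries lie in $\mathbb Q[z]$. Choosing a nonzero solution by Gaussian elimination makes $A$ a definable function of $z$. The choice of $\beta$, the power of $s$ and the leading coefficient are all found by testing coefficients for zero. Hence $\mathcal E$ is definable. ∎

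### A.2. Proof of Theorem 1

Write $u=(t,a)$, where $t$ is a coordinate on which $Z_0$ depends. We use the following fact twice. If $Z_0$ does not divide a polynomial $G$, then by Gauss's lemma the two are coprime in $\mathbb C(a)[t]$. The ideal $(Z_0,G)$ therefore contains a nonzero polynomial in $a$ alone.

Fix $Y$ with $Z_0\nmid P_Y$. By this fact, for almost every real $a$ there is $t_a\in\mathbb C$ with

$$Z_0(t_a,a)=0,\qquad P_Y(t_a,a)\ne0. \tag{2}$$

Suppose that the users served with $n$ reads do not form a null set. We show that $\delta(Z_0)\le n$.

*Step 1: one path accounts for many poles.* There is a single $T$ that works for a non-null set of these users. Let $\pi$ range over the finitely many paths that end in $Y$, have length at most $T$ and contain at most $n$ reads. Let $\theta_\pi\in\mathbb R^n$ list the numbers read on $\pi$, padded with zeros. The probability of following $\pi$ is

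$$V_\pi(t,a)=\Pr[(t,(a,\theta_\pi),\xi)\in S_\pi]$$

for a definable set $S_\pi$. Let $\mathcal E_\pi$ be given by Proposition 1. The identity

$$Z(t,a)\sum_\pi V_\pi(t,a)=P_Y(t,a) \tag{3}$$

holds on a set of positive measure. By Fubini's theorem, there is a positive-measure set of $a$ for which Equation 2 holds and Equation 3 holds on a positive-measure set of $t$.

Fix such an $a$, and let $\mathcal E^*=\bigcup_\pi\mathcal E_\pi(a,\theta_\pi)$. Some interval of $\mathbb R\setminus\mathcal E^*$ contains a positive-measure set of these $t$. By the identity theorem, the analytic versions of the $V_\pi$ satisfy Equation 3 on the whole interval.

If $t_a\notin\mathcal E^*$, we could continue this identity to $t_a$ and obtain $0=P_Y(t_a,a)$, contradicting Equation 2. So $t_a\in\mathcal E^*$.

There are finitely many paths, and a semialgebraic set of positive measure has nonempty interior. Hence, for one path $\pi$,

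$$\{a:\ Z_0(\cdot,a)\text{ has a root in }\mathcal E_\pi(a,\theta_\pi)\}\ \text{ contains an open box.} \tag{4}$$

*Step 2: that path reads enough to describe $Z_0$.* Let $\mathbb K$ be the algebraic closure of $\mathbb Q(\theta_\pi)$ in $\mathbb C$. Its transcendence degree is at most $n$. For rational $a$, the finite set $\mathcal E_\pi(a,\theta_\pi)$ is defined by inequalities over $\mathbb Q(\theta_\pi)$, so it lies in $\mathbb K$. Above every rational $a$ in the box, we may therefore choose a zero of $Z_0$ in $\mathbb K^d$.

Consider the complex polynomials $G$ of degree at most $\deg Z_0$ that vanish at all the chosen points. Each is divisible by $Z_0$. Otherwise, a nonzero polynomial in $a$ would vanish at every rational point of the box. So these $G$ are exactly the scalar multiples of $Z_0$.

They are also the solutions of a linear system with coefficients in $\mathbb K$. Some nonzero multiple of $Z_0$ therefore has coefficients in $\mathbb K$, which gives $\delta(Z_0)\le n$. ∎

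### A.3. Proof of Proposition 2

Since $N\ge D$, the map $B\mapsto BB^\top$ covers all positive definite matrices. So the entries $C_{il}$, $i\le l$, are algebraically independent. In particular, every $\det C_F$ is nonzero.

*Irreducibility.* The polynomial $Z$ is homogeneous and has degree one in each variable. In a nontrivial factorization, the two factors would be homogeneous in complementary nonempty sets of variables, indexed by $I$ and $[D]\setminus I$. Then $|F\cap I|$ would be the same for all $k$-sets $F$. Exchanging a member of $I$ for a nonmember shows that this is false.

*Nondivisibility.* Both $Z$ and $P_{[k]}$ have degree $k$, so divisibility would make them proportional. Proportionality is a polynomial condition on $B$, so it would hold for all $B$. It fails at $B=[\,I_D\ \ 0\,]$, where $P_{[k]}=x_1\cdots x_k$ and $Z=\sum_{|F|=k}x^F$.

*Parameters.* At the matrix with unit diagonal and all other entries equal to $\epsilon$, we have, for $i<l$,

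$$\frac{\partial\det C_F}{\partial C_{il}}=-2\epsilon\,\mathbf 1[i,l\in F]+\mathcal O(\epsilon^2).$$

We claim that the matrix $(\mathbf 1[i,l\in F])$ has rank $\binom D2$. Suppose that numbers $c_{il}$, indexed by unordered pairs, sum to zero inside every $k$-set. Comparing the sets $H\cup\{i\}$ and $H\cup\{i'\}$ gives

$$\sum_{l\in H}(c_{il}-c_{i'l})=0$$

for every $(k-1)$-subset $H$ of the other $D-2$ features. Since $1\le k-1\le D-3$, the differences $c_{il}-c_{i'l}$ are all equal, and hence zero. So $c$ is constant, and therefore zero.

The Jacobian thus has rank $\binom D2$ for small $\epsilon\ne0$. By the Jacobian criterion, $\binom D2$ of the minors $\det C_F$ are algebraically independent. Passing to ratios lowers the transcendence degree by at most one. ∎

### A.4. Proof of Theorem 2

The change of variables $w\mapsto x$ is a definable diffeomorphism of the positive orthant. It preserves the model and null sets. The first claim then follows from Theorem 1 and Proposition 2.

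For the second claim, $Z=\sum_{F\subseteq[D]}x^F\det C_F$ and $P_\emptyset=1$. A nontrivial factorization of $Z$ would place some $x_i$ and $x_l$ in different factors. Comparing the coefficients of $1$, $x_i$, $x_l$ and $x_ix_l$ would give $C_{il}=0$. So $Z$ is irreducible.

Its coefficients include $1$, every $C_{ii}$ and every $C_{ii}C_{ll}-C_{il}^2$. Hence $\delta(Z)=\binom{D+1}2$, and Theorem 1 applies. ∎

### A.5. Proof of Proposition 3

Let $n=\binom D2-2$, and suppose that every path has at most $n$ reads.

We first extend exactness to almost every $w$ in the open set. Substitute $\theta_\pi$ into the polynomials describing a path, and discard those that become zero. For $w$ outside a proper algebraic set, none of the remaining polynomials vanishes identically in $\xi$. At such $w$, the path probability is continuous by dominated convergence. Exactness at $w$ then follows from the density of rational points.

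Now pass to the variables $x=(t,a)$. Write $Z=\alpha t+\beta$ and $P_{[k]}=\alpha't+\beta'$. By Proposition 2, $\alpha(\alpha\beta'-\alpha'\beta)$ is a nonzero integer polynomial in $(B,a)$. Let $\Delta_1(B)$ be one of its nonzero coefficients as a polynomial in $a$.

If $\Delta_1(B)\ne0$, then Equation 2 holds for almost every $a$, with $Z_0=Z$ and $Y=[k]$. Step 1 of Section A.2 needs nothing more, so it yields Statement 4.

Only finitely many sets $S_\pi$ can arise from the given depth and tests. The set of $B$ for which Statement 4 holds, for one of these sets and some $\theta\in\mathbb R^n$, is therefore definable. By Step 2 and Proposition 2, it contains no generic $B$. A definable null set lies in the zero set of a nonzero integer polynomial $\Delta_2$. Taking $\Delta=\Delta_1\Delta_2$ gives a contradiction whenever $\Delta(B)\ne0$. ∎

### A.6. Proof of Proposition 4

Split the items into $n=\lceil N/s\rceil$ groups of size at most $s$. Let $M_1,\dots,M_n$ be the group sums, and let $M$ be their total. The polytope

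$$\Big\{y\in\mathbb R_{\ge0}^n:\ \sum_gy_gM_g=M,\ \ \sum_gy_g=n\Big\}$$

contains $\mathbf 1$, and each of its vertices has at most $s+1$ nonzero coordinates.

We write $\mathbf 1=\sum_i\alpha_iy^{(i)}$ as a convex combination of at most $n$ vertices, by the usual Carathéodory procedure. Use Gaussian elimination to find a vertex supported inside the support of the current point. Subtract the largest multiple of it that preserves nonnegativity, and rescale. Each round shrinks the support.

Store an alias table for $\alpha$. For each vertex, store a balanced tree of partial sums of the vectors $y_g^{(i)}M_g$ with $y_g^{(i)}>0$. For each group, store such a tree for its vectors $m_j$. There are $\mathcal O(N)$ nodes in total, each holding $s$ numbers, and every tree has depth $\mathcal O(\log s)$.

A query draws $i$ from the alias table, descends the $i$th tree to a group $g$, and then descends that group's tree. Each child is chosen in proportion to its value under $\lambda$. Every vertex tree has $M$ at its root. So an item $j$ in a group with $\lambda(M_g)>0$ is returned with probability

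$$\sum_i\alpha_i\,\frac{y_g^{(i)}\lambda(M_g)}{\lambda(M)}\cdot\frac{\lambda(m_j)}{\lambda(M_g)}=\frac{\lambda(m_j)}{\lambda(M)}.$$

Groups with $\lambda(M_g)=0$ are never reached. ∎

### A.7. Proof of Theorem 3

Let $B_F$ consist of the rows of $B$ indexed by $F$. The matrix $K=B_F^\top C_F^{-1}B_F$ is a projection of rank $k$, and $\det K_Y=\det(B_{FY})^2/\det C_F$ for $|Y|=k$.

The update of $R$ is a Schur complement, so $B_F^\top RB_F$ is always the kernel $K$ conditioned on the items already chosen. Its $j$th diagonal entry is $\lambda(m_j)$. Step 3 is thus the sampler of Hough et al. (2006), which repeatedly draws an item in proportion to this diagonal and returns $Y$ with probability $\det K_Y$. Exactness follows from Equation 1.

Each evaluation of $\lambda$ and each update of $R$ costs $\mathcal O(k^2)$. Steps 2 and 3 therefore take $\mathcal O(k^3\log D)$ operations and reads.

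Step 1 reads at most $\binom{D+1}2$ numbers. The spectral $k$-DPP sampler performs it in time $\mathcal O(D^3)$, with eigendecomposition charged as in Gillenwater et al. For $k\le2$, we can instead enumerate all sets $F$.

For general $k$ we can follow Deshpande & Rademacher (2010). For a positive semidefinite $M$, let $e_l(M)$ be the $l$th elementary symmetric polynomial of its eigenvalues. Then

$$\sum_{|F|=k,\ F\ni i}\det M_F=\sum_{l=1}^k(-1)^{l-1}e_{k-l}(M)\,(M^l)_{ii}.$$

All these values can be computed from $k$ matrix products and Newton's identities. Start with $M=\hat C$ and draw $i$ in proportion to them. Replace $M$ by its Schur complement at $i$, and continue with $k-1$. This uses $\mathcal O(k^2)$ matrix products in all. ∎

### A.8. Proof of Theorem 4

*Lower bound.* Assume $r>k$, since otherwise there is nothing to prove. Write $\varphi_j=g_j/g_0$ with $g_0,\dots,g_N\in\mathbb Q[u]$. The target probabilities are $P_Y/Z_B$, where

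$$P_Y=\det\big((B^\top B)_Y\big)\prod_{j\in Y}g_j,\qquad Z_B=\sum_{|Y|=k}P_Y .$$

We will use the fact that $\delta(G')\le\delta(G)$ whenever $G'$ divides $G\neq0$. It holds because a polynomial's factorization over the algebraic closure of its coefficient field is also its factorization over $\mathbb C$.

We first treat a special catalog $B^\circ$. Relabel so that $\varphi_2/\varphi_1$ and $\varphi_3/\varphi_1$ are algebraically independent, and let $J=[N-k+1]\supseteq\{1,2,3\}$. Give each item $j\in J$ the vector $\sqrt{c_j}\,\boldsymbol e_1$, where the $c_j$ are positive and algebraically independent. Give the other $k-1$ items the vectors $\boldsymbol e_2,\dots,\boldsymbol e_k$. With $g=\gcd(g_j:j\in J)$,

$$Z_{B^\circ}=g\cdot\prod_{j\notin J}g_j\cdot G,\qquad G=\sum_{j\in J}c_j\,\frac{g_j}{g}.$$

The Bertini–Krull theorem (Schinzel, 2000, Theorem 37) states the following in characteristic zero. If polynomials have no common factor, and their linear combination with algebraically independent coefficients is reducible over the algebraic closure, then they are all binary forms of one degree in the same two polynomials.

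In that case, all ratios $g_j/g_1$ with $j\in J$ would be functions of a single rational function, contrary to our assumption. So $G$ is irreducible.

The coefficients of $G$ are rational linear forms in $c$. Their rank is $\dim\mathrm{span}\{g_j:j\in J\}\ge r-k+1$. Hence $\delta(G)\ge r-k$.

Now let $B$ be generic, and factor $Z_B=Z_1\cdots Z_m$ into irreducibles over $\mathbb C$. In the projective space of polynomials of degree at most $\deg Z_i$, let $\mathcal V_i$ be the smallest closed subvariety defined over $\mathbb Q$ that contains $Z_i$. It has dimension $\delta(Z_i)$, so each of its points has $\delta\le\delta(Z_i)$.

Multiplication is a morphism defined over $\mathbb Q$, and the $\mathcal V_i$ are projective. The image of $\mathcal V_1\times\dots\times\mathcal V_m$ is therefore closed and cut out by equations over $\mathbb Q$. These equations hold at $Z_B$. Since $B$ is generic, they hold identically in $B$, and so at $Z_{B^\circ}$.

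Thus $Z_{B^\circ}=Z_1^\circ\cdots Z_m^\circ$ with $Z_i^\circ\in\mathcal V_i$. The irreducible polynomial $G$ divides some $Z_i^\circ$, which gives

$$\delta(Z_i)\ge\delta(Z_i^\circ)\ge\delta(G)\ge r-k\ge1 .$$

Every $P_Y$ is nonzero and has $\delta(P_Y)=0$, so $Z_i$ divides none of them. Theorem 1, applied with $Z_0=Z_i$, proves the claim.

*Upper bound.* Write $\varphi_j=\sum_{l=1}^r\gamma_{jl}\psi_l$ in a basis $\psi_1,\dots,\psi_r$ of the span. Apply Proposition 4 to the tuples $m_j=(\gamma_{jl}\boldsymbol b_j\boldsymbol b_j^\top)_{l\le r}$.

From their stored total we obtain $\hat C=\sum_j\varphi_j(u)\boldsymbol b_j\boldsymbol b_j^\top$ in time $\mathcal O(rD^2)$. Draw $F$ from the $k$-DPP with kernel $\hat C$. Then run Step 3 of Algorithm 1, starting from $R=\hat C_F^{-1}$ and using

$$\lambda(m)=\sum_l\psi_l(u)\,\mathrm{tr}\big(R\,m^{(l)}_F\big).$$

The update of $R$ is unchanged when $v$ is rescaled. This is therefore Algorithm 1 for the rescaled catalog with unit weights, and it is exact. Each evaluation of $\lambda$ costs $\mathcal O(rk^2)$, which gives the stated time. ∎
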